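# Restless bandits, one-sided conservation laws and the number of Whittle orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the two transition matrices of a restless bandit with $n$ states, and let its rewards vary. Call an ordering of the states a *Whittle order* if some reward makes the bandit indexable, with distinct indices ranked in that order. Partial conservation laws (PCL) produce such orders when they hold. We ask how many there are for arbitrary dynamics. For each discount factor $\beta<1$ we find a constant $c>0$, depending on $\beta$ alone, such that every bandit has at least $c^n n!$ Whittle orders, each attained on an open cone of rewards. For $\beta\ge 1/2$ an exponential loss is unavoidable. Under discounting, and under the time-average criterion when all stationary policies are irreducible, a Whittle order exists and ties between indices can always be broken without losing indexability. These results rest on a one-sided form of PCL that needs no further condition on the dynamics. The full PCL can fail for every ordering of four states, and deciding whether they hold for some ordering is NP-complete for each rational $\beta>1/2$.

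*Keywords:* Restless bandits; indexability; Whittle index; conservation laws; greedy algorithms

*Mathematics Subject Classification:* Primary 90C40; Secondary 90B36, 68Q17

## 1. Introduction

Whittle's [12] priority index for a restless bandit exists only when the bandit is indexable, a property that depends on both its dynamics and its rewards. Niño-Mora [7], extending the conservation laws of [2], separated the two. If certain marginal workloads are positive along a nested family of policies, then the bandit satisfies *partial conservation laws* (PCL). It is then indexable on a cone of admissible rewards, with priorities given by that family. He called this kind of property *partial indexability*.

Later work has developed this approach and others; see the survey [9]. The PCL framework was extended to general work measures in [8]. Akbarzadeh and Mahajan [1] gave conditions on the dynamics, among them $\beta<1/2$, that ensure indexability under all rewards. Gast, Gaujal and Khun [5] test a given bandit, with given rewards, in subcubic time. Each of these results either restricts the dynamics or fixes the reward.

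This leaves a prior question: *does partial indexability need any hypothesis on the dynamics, and how many priority orders can the Whittle index of a given bandit produce?* A constant reward is always indexable, but it ties all the states. We know of no earlier result that guarantees any other indexable reward for arbitrary dynamics.

Our contribution is threefold.

1. We show that every finite discounted bandit is indexable on a nonempty open cone of rewards, which a greedy algorithm finds in $O(n^3)$ operations. Moreover, every indexable reward is a limit of indexable rewards with distinct indices (Theorems 1 and 2). The existence and approximation statements also hold under the time-average criterion, assuming irreducibility (Theorem 5).
2. We determine, up to the constant in the exponent, the least possible fraction of the $n!$ orderings that are Whittle orders. It is $1$ for $\beta<1/2$, and $e^{-\Theta(n)}$ for each fixed $\beta\in[1/2,1)$ (Theorem 3). The lower bound is our main result.
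3. We show that PCL do not account for these orders. They can fail for every ordering once $n\geq4$ and $\beta\ge1/2$, and their existence is NP-complete to decide for each rational $\beta>1/2$ (Theorem 4).

The key observation is that one half of the positivity conditions of [7] can always be met, and that the other half can be replaced by a condition on the spacing of the indices. We then count the orders by randomizing the greedy algorithm and bounding its entropy.

Two ingredients are classical: the path-product inequality for hitting probabilities (cf. [6]), and the entropy bound for counting. In geometric terms, Whittle orders are shortest coherent monotone paths, in the sense of Billera and Sturmfels [3], on the bandit's achievable region. On general polytopes all coherent monotone paths can be exponentially long, as Black [4] has shown.

Section 2 fixes the notation, and Section 3 develops one-sided conservation laws. Sections 4 and 5 treat the discounted and time-average criteria. Section 6 gives examples that mark the limits of the results, and Section 7 concludes.

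## 2. Indexability and marginal workloads

A bandit has state space $N=\{1,\dots,n\}$ and transition matrices $P^a=(p^a_{ij})$ for the passive ($a=0$) and active ($a=1$) actions. For a discount factor $0<\beta<1$, put
$$H=\frac1{1-\beta},\qquad B^a=I-\beta P^a .$$
Replacing the reward vectors $(R^0,R^1)$ by $(0,\,R^1-B^1(B^0)^{-1}R^0)$ does not change the optimal actions [7, Section 4]. We therefore take passive rewards to be zero, and call the active reward vector $R\in\mathbb R^n$ *the reward*.

A subsidy $\gamma$ for passivity is equivalent to a charge $\gamma$ for activity. The optimal value $V(\gamma)$ is the unique solution of the componentwise equation
$$\max\{-B^0V,\;R-\gamma\mathbf 1-B^1V\}=0. \tag{2.1}$$
The advantage of the active action is
$$\Delta(\gamma)=R-\gamma\mathbf 1+(B^0-B^1)V(\gamma).$$

**Definition 1.** A reward is *indexable*, with Whittle indices $\gamma_1,\dots,\gamma_n$, if $\Delta_i(\gamma)$ has the sign of $\gamma_i-\gamma$ for all $i$ and $\gamma$.

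This is Whittle's property with a unique break-even subsidy in each state, as in [5].

**Definition 2.** For an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $N$, let $\mathcal C_\pi$ be the set of indexable rewards with $\gamma_{\pi_1}>\dots>\gamma_{\pi_n}$. We call $\pi$ a *Whittle order* if $\mathcal C_\pi\neq\emptyset$.

Given $\pi$, we write $S_k=\{\pi_1,\dots,\pi_k\}$ and $S_0=\emptyset$. We abbreviate $S\cup\{j\}$ to $S+j$.

The $S$-active policy is active exactly on $S\subseteq N$. Let $B^S$ take its rows from $B^1$ on $S$ and from $B^0$ elsewhere, and let $\mathbf 1_S$ be the indicator vector of $S$. The policy's discounted active times and *marginal workloads* are
$$T^S=(B^S)^{-1}\mathbf 1_S,\qquad w^S=\mathbf 1+(B^0-B^1)T^S .$$
The number $w_i^S$ is the coefficient $A_i^{S^c}$ of [7, (4.4)]. We have $w^\emptyset=w^N=\mathbf 1$, and
$$w_i^S=(B^0T^S)_i\quad(i\in S),\qquad w_i^S=1-(B^1T^S)_i\quad(i\notin S). \tag{2.2}$$
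Since $0\le T_i^S\le H$,
$$2-H\le w_i^S\le H. \tag{2.3}$$

Define $\Delta^S(\gamma)$ like $\Delta(\gamma)$, using the value of the $S$-active policy in place of $V(\gamma)$. It is affine in $\gamma$ with slope $-w^S$. We use two standard facts.

- **(F1)** If $\Delta^S(\gamma)$ is nonnegative on $S$ and nonpositive off $S$, then the value of the $S$-active policy solves (2.1). Hence $\Delta(\gamma)=\Delta^S(\gamma)$.
- **(F2)** If $\Delta^S(\gamma)$ vanishes on the symmetric difference of $S$ and $S'$, then the two policies have the same value. Hence $\Delta^{S'}(\gamma)=\Delta^S(\gamma)$.

## 3. One-sided conservation laws

This section uses only three properties of the model: each $B^S$ is invertible, (2.1) has a unique solution, and $w^\emptyset=w^N=\mathbf 1$.

We first identify the vectors that occur as Whittle indices. This amounts to running the parametric index computation of [5, 7] backwards. Given $\boldsymbol\gamma\in\mathbb R^n$, put $S(t)=\{i:\gamma_i>t\}$ and $\bar\gamma=\max_i\gamma_i$.

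**Lemma 1.** *A vector $\boldsymbol\gamma$ is the index vector of an indexable reward if and only if*
$$\int_{\min(\gamma_i,\gamma_j)}^{\max(\gamma_i,\gamma_j)}w_i^{S(t)}\,dt>0\qquad\text{for all } i,j \text{ with }\gamma_i\ne\gamma_j. \tag{3.1}$$
*The reward is then unique, and is given by*
$$R_i=\bar\gamma-\int_{\gamma_i}^{\bar\gamma}w_i^{S(t)}\,dt. \tag{3.2}$$

*Proof.* Put $D_i(s)=\int_s^{\gamma_i}w_i^{S(t)}dt$. This function is continuous and vanishes at $\gamma_i$. It is affine between consecutive values of $\boldsymbol\gamma$, and has slope $-1$ beyond the extreme values. Thus (3.1) holds exactly when $D_i(s)$ has the sign of $\gamma_i-s$ for all $i$ and $s$.

Suppose that $R$ is indexable with indices $\boldsymbol\gamma$. The $S(s)$-active policy is optimal at $s$, so $\Delta$ is piecewise affine with slope $-w^{S(s)}$. It is continuous by (F2), and $\Delta_i(\gamma_i)=0$. Hence $\Delta=D$, which gives (3.1). Evaluating at $\bar\gamma$, where $V=0$, gives (3.2).

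Conversely, assume (3.1) and define $R$ by (3.2). We claim that $\Delta^{S(s)}(s)=D(s)$ for all $s$. For $s\ge\bar\gamma$, both sides equal $R-s\mathbf 1$. Suppose the claim holds down to a value $s_0$ of $\boldsymbol\gamma$. Then $\Delta^{S(s_0)}(s_0)$ vanishes on $\{i:\gamma_i=s_0\}$, so by (F2) it is unchanged when these states become active. On the next interval the two sides have equal slopes. This proves the claim, and (F1) gives $\Delta=D$. ∎

Suppose now that $\gamma_{\pi_1}>\dots>\gamma_{\pi_n}$, with gaps $d_l=\gamma_{\pi_l}-\gamma_{\pi_{l+1}}$. Condition (3.1) becomes
$$\sum_{l=k}^{m-1}w^{S_l}_{\pi_m}d_l>0\quad\text{and}\quad\sum_{l=k}^{m-1}w^{S_l}_{\pi_k}d_l>0,\qquad 1\le k<m\le n, \tag{3.3}$$
and (3.2) becomes
$$R_{\pi_m}=\gamma_{\pi_1}-\sum_{l<m}w^{S_l}_{\pi_m}d_l. \tag{3.4}$$

**Corollary 1.** *If $\pi$ is a Whittle order, then $w^{S_{m-1}}_{\pi_m}>0$ for all $m$, and $\mathcal C_\pi$ is an open convex polyhedral cone in $\mathbb R^n$.*

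*Proof.* For $m\ge2$, take $k=m-1$ in (3.3). The map (3.4) from $(\gamma_{\pi_1},d)$ to $R$ is therefore triangular with nonzero diagonal. It carries the open cone defined by $d>0$ and (3.3) onto $\mathcal C_\pi$. ∎

**Definition 3.** An ordering $\pi$ is

- a *PCL order* if $w_i^{S_k}>0$ for all $i\in N$ and $1\le k\le n$;
- a *one-sided order* if $w_i^{S_k}>0$ for all $i\notin S_{k-1}$ and $1\le k\le n$.

A bandit has a PCL order exactly when it is PCL-indexable [7, Definition 4] for some set system and some reward. Indeed, every set system allowed there contains a maximal chain. Such a chain is itself an allowed set system, and $R=0$ is admissible for it.

A one-sided order retains the first half of [7, Assumption 3(ii)]. Under each $S_k$-active policy, extra activity in a passive state adds work. Nothing is required of the states in $S_{k-1}$.

**Proposition 1.** *Every one-sided order is a Whittle order. More precisely, suppose that all marginal workloads are at least $-K$, where $K\ge0$. Then (3.3) holds for all positive gaps such that*
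$$w_{\pi_k}^{S_k}d_k>K\sum_{l>k}d_l,\qquad 1\le k<n. \tag{3.5}$$

*Proof.* Every term of the first sum in (3.3) is positive. The second sum is at least $w_{\pi_k}^{S_k}d_k-K\sum_{l>k}d_l$. Since $w_{\pi_k}^{S_k}>0$, gaps that decrease fast enough satisfy (3.5). ∎

System (3.4) is the one that the adaptive-greedy algorithm of [7] solves for the chain $(S_k)$. That algorithm therefore returns the Whittle indices throughout $\mathcal C_\pi$, whether or not PCL hold.

We shall verify the next property for both criteria.

**Assumption 1.** (*Augmentation.*) If $\emptyset\ne C\subseteq S^c$ and $w^S$ is positive on $C$, then there is $j\in C$ such that $w^{S+j}$ is positive on $C$.

**Theorem 1.** (Existence and tie-breaking.) *Under Assumption 1:*

(i) *the bandit has a one-sided order, and hence a Whittle order;*

(ii) *every indexable reward lies in the closure of one of the open cones $\mathcal C_\pi$.*

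*Proof.* (i) Start with $S=\emptyset$, and apply Assumption 1 repeatedly with $C=S^c$.

(ii) Let $\boldsymbol\gamma$ satisfy (3.1), and suppose that $C=\{i:\gamma_i=s\}$ has at least two elements. Put $S=S(s)$. Then $w^S$ is positive on $C$. This is clear if $S=\emptyset$, and otherwise follows from (3.1) applied to the next larger index value.

Choose $j\in C$ by Assumption 1, and raise $\gamma_j$ by a small $\delta>0$. The integrals already present in (3.1) change by $O(\delta)$, so they remain positive. The new ones equal $\delta w_i^{S+j}$ with $i\in C$, and are positive. By Lemma 1, the new vector is the index vector of a reward within $O(\delta)$ of the old one. At most $n-1$ such steps remove all ties. Since there are finitely many cones, the result follows. ∎

## 4. Whittle orders for restless bandits: discounted criterion

Fix $S$. Under the $S$-active policy, let $\tau_j$ be the first time $t\ge0$ at which the state is $j$, and put $h_{ij}=\mathbb E_i[\beta^{\tau_j}]$. Then
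$$h_{jj}=1,\qquad h_{ij}\le\beta\ \ (i\ne j),\qquad h_{lj}\ge h_{li}h_{ij},\qquad \sum_jh_{ij}\le H. \tag{4.1}$$
The third relation follows from the strong Markov property. The fourth holds because distinct states are first visited at distinct times. For $j\notin S$, define
$$b_j^a=1-\beta\sum_lp^a_{jl}h_{lj}\in[1-\beta,1],\qquad \theta_j=\frac{w_j^S}{b_j^1}.$$

The next lemma limits the harm that activating one state can do to the marginal workload of another.

**Lemma 2.** *Let $j\notin S$.*

(i) *We have $T^{S+j}=T^S+\theta_jh_{\cdot j}$ and $w_j^{S+j}=b^0_j\theta_j$. In particular, $w_j^S$, $w_j^{S+j}$ and $T_j^{S+j}-T_j^S$ have the same sign.*

(ii) *If $i\notin S+j$ and $w_i^S,w_j^S>0$, then*
$$w_i^{S+j}\ge w_i^S\Bigl(1-h_{ij}\frac{\theta_j}{\theta_i}\Bigr). \tag{4.2}$$

*Proof.* (i) The vector $B^Sh_{\cdot j}$ vanishes off $j$. So $T^S+\theta_jh_{\cdot j}$ satisfies the equations for $T^{S+j}$ off $j$. At $j$, (2.2) gives
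$$\bigl(B^1(T^S+\theta_jh_{\cdot j})\bigr)_j=1-w_j^S+\theta_jb_j^1=1,$$
as required. The formula for $w_j^{S+j}$ follows from (2.2), since $(B^0T^S)_j=0$.

(ii) By (2.2), part (i) and (4.1),
$$w_i^S-w_i^{S+j}=\theta_j\Bigl(h_{ij}-\beta\sum_lp^1_{il}h_{lj}\Bigr)\le\theta_jh_{ij}b_i^1 .$$
Now substitute $b_i^1=w_i^S/\theta_i$. ∎

The algorithm in the Appendix activates, at each step, a passive state with the smallest $\theta_j$.

**Theorem 2.** (Partial indexability.) *Every finite discounted bandit satisfies Assumption 1. The greedy algorithm returns, in $O(n^3)$ arithmetic operations, an order $\pi$ with*
$$w_i^{S_k}\ge(1-\beta)^k,\qquad i\notin S_{k-1},\quad 1\le k\le n.$$
*Let $g_1>\dots>g_n$ be any numbers such that*
$$g_{k+1}-g_n<(1-\beta)^{k+1}(g_k-g_{k+1}),\qquad 1\le k<n.$$
*Then some reward in the open cone $\mathcal C_\pi$ has Whittle indices $\gamma_{\pi_k}=g_k$.*

*Proof.* Suppose $w^S$ is positive on $C\subseteq S^c$, and let $j$ minimize $\theta_j$ over $C$. Then
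$$w_i^{S+j}\ge(1-\beta)w_i^S,\qquad i\in C.$$
For $i\ne j$ this follows from (4.2) and $h_{ij}\le\beta$. For $i=j$ it follows from Lemma 2(i). This proves Assumption 1 and, by induction, the bound on $w^{S_k}$. For the last assertion, use Proposition 1 with $K=H$, which (2.3) permits. The operations are counted in the Appendix. ∎

### 4.1. The number of Whittle orders

**Theorem 3.** (Counting.)

(i) *For every $0<\beta<1$ there is $c=c(\beta)>0$ such that every bandit with $n$ states and discount factor $\beta$ has at least $c^nn!$ one-sided orders, and hence at least $c^nn!$ Whittle orders.*

(ii) *If $\beta<1/2$, all $n!$ orderings are Whittle orders. If $\beta\ge1/2$, some bandit with $n$ states has at most $(5/6)^{\lfloor n/3\rfloor}n!$ Whittle orders.*

The difficulty in (i) is that one passive state with a small marginal workload can prevent most of the others from being activated. We choose the next state at random, favouring small workloads, and use a potential function to show that this obstruction is rare.

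*Proof.* (i) For $0<\varepsilon\le1$, put
$$\lambda=\beta^{\varepsilon/2},\qquad \kappa=\frac{(1-\lambda)^{-\varepsilon}-1}{\lambda}.$$
As $\varepsilon\to0$, the number $1-\lambda$ is of order $\varepsilon$, and so $\kappa\to0$. Fix $\varepsilon=\varepsilon(\beta)$ such that $\kappa H^5\le1/2$. By convexity,
$$(1-x)^{-\varepsilon}\le1+\kappa x,\qquad 0\le x\le\lambda. \tag{4.3}$$

Call $S$ *feasible* if $w^S$ is positive on $S^c$. For feasible $S$, let $Q(S)$ be the number of ways to reach $N$ from $S$ by adding one state at a time, passing only through feasible sets. By Lemma 2(i), $Q(\emptyset)$ is the number of one-sided orders. Define
$$\Phi(S)=\sum_{i\notin S}(w_i^S)^{-\varepsilon}.$$
We prove, by induction on $m=|S^c|$, that
$$\log Q(S)\ge\log m!-5m\log H-\frac4\varepsilon\,\Phi(S). \tag{4.4}$$
Since $\Phi(\emptyset)=n$, this gives (i) with $c=H^{-5}e^{-4/\varepsilon}$.

The case $m=0$ is trivial. Let $m\ge1$, and write $U=S^c$ and $w_i=w_i^S$. On $U$ we have $w_i\le\theta_i\le Hw_i$.

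*Step 1: states that can be activated.* Let
$$E=\{j\in U:\ h_{ij}\theta_j^{1+\varepsilon}\le\theta_i^{1+\varepsilon}\text{ for all }i\in U\}.$$
For $j\in E$ and $i\in U\setminus\{j\}$,
$$x_{ij}:=h_{ij}\frac{\theta_j}{\theta_i}\le h_{ij}^{\varepsilon/(1+\varepsilon)}\le\lambda<1. \tag{4.5}$$
By (4.2), $S+j$ is feasible for every $j\in E$.

*Step 2: these states carry a fixed share of the weight.* Given $l\in U$, choose $j\in U$ to maximize $h_{jl}\theta_j^{-1-\varepsilon}$. The maximum is at least $\theta_l^{-1-\varepsilon}$, so $h_{jl}>0$. For every $i\in U$, (4.1) gives
$$h_{ij}h_{jl}\,\theta_i^{-1-\varepsilon}\le h_{il}\,\theta_i^{-1-\varepsilon}\le h_{jl}\,\theta_j^{-1-\varepsilon}.$$
Dividing by $h_{jl}$ shows that $j\in E$. Thus $E$ is nonempty, and
$$\sum_{l\in U}\theta_l^{-1-\varepsilon}\le\sum_{l\in U}\sum_{j\in E}h_{jl}\,\theta_j^{-1-\varepsilon}\le H\sum_{j\in E}\theta_j^{-1-\varepsilon}.$$
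Put $Y=\sum_{j\in E}w_j^{-1-\varepsilon}$. Using $w_i\le\theta_i\le Hw_i$ for the right-hand inequality, and $w_i\le H$ for the left-hand one, we obtain
$$mH^{-2}\le\sum_{i\in U}w_i^{-1-\varepsilon}\le H^3Y. \tag{4.6}$$

*Step 3: the potential decreases on average.* Define
$$Z=\sum_{j\in E}\frac1{w_j},\qquad q_j=\frac1{Zw_j}\ \ (j\in E),\qquad y=\sum_{j\in E}q_jw_j^{-\varepsilon}=\frac YZ .$$
Then $q$ is a probability distribution on $E$. Since $x_{ij}\le Hh_{ij}w_j/w_i$, (4.1) gives
$$\sum_{j\in E\setminus\{i\}}q_jx_{ij}\le\frac{H^2}{Zw_i},\qquad i\in U.$$
By (4.2), (4.3) and (4.5),
$$\Phi(S+j)\le\sum_{i\in U\setminus\{j\}}w_i^{-\varepsilon}(1+\kappa x_{ij}),\qquad j\in E.$$
Averaging over $j$ and applying (4.6) yields
$$\sum_{j\in E}q_j\Phi(S+j)\le\Phi(S)-y+\frac{\kappa H^2}{Z}\sum_{i\in U}w_i^{-1-\varepsilon}\le\Phi(S)-\frac y2. \tag{4.7}$$

*Step 4: the decrease pays for the lost entropy.* By (4.6), $Z=Y/y\ge mH^{-5}/y$. Also, $\log y\le y$ and $\log w_j\ge-w_j^{-\varepsilon}/\varepsilon$. Hence
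$$-\sum_{j\in E}q_j\log q_j=\log Z+\sum_{j\in E}q_j\log w_j\ge\log m-5\log H-\frac{2y}\varepsilon. \tag{4.8}$$
By Step 1, $Q(S)\ge\sum_{j\in E}Q(S+j)$. Jensen's inequality, the induction hypothesis, (4.7) and (4.8) now give
$$
\begin{aligned}
\log Q(S)&\ge\sum_{j\in E}q_j\log Q(S+j)-\sum_{j\in E}q_j\log q_j\\
&\ge\log(m-1)!-5(m-1)\log H-\frac4\varepsilon\Bigl(\Phi(S)-\frac y2\Bigr)+\log m-5\log H-\frac{2y}\varepsilon .
\end{aligned}
$$
The terms in $y$ cancel, and we obtain (4.4).

(ii) If $\beta<1/2$, then (2.3) makes every ordering a PCL order (cf. [1]).

Let $\beta\ge1/2$, and put $\rho=\beta H\ge1$. Take two states $a,b$ that are absorbing under both actions. Add a state $z$ that moves to $a$ when active and to $b$ when passive. Writing $s_v$ for the indicator of $v\in S$, we have $T_a^S=Hs_a$ and $T_b^S=Hs_b$. Thus
$$w_z^S=1+\rho(s_a-s_b). \tag{4.9}$$
By Corollary 1, no Whittle order ranks these three states as $b,z,a$. Take $\lfloor n/3\rfloor$ disjoint copies, and make any remaining states absorbing. A uniformly random ordering ranks the triples independently, which gives the bound. ∎

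### 4.2. Existence of PCL orders

A PCL order satisfies (3.3) for every choice of positive gaps. The next result shows that this freedom is not always available.

**Theorem 4.** (PCL orders.)

(i) *Every discounted bandit with at most three states has a PCL order.*

(ii) *For every $\beta\in[1/2,1)$ and $n\ge4$, some bandit with $n$ states has none.*

(iii) *For each fixed rational $\beta\in(1/2,1)$, deciding whether a bandit with rational transition probabilities has a PCL order is NP-complete.*

*Proof.* (i) By Lemma 2(i), the sign of $w_i^S$ does not depend on whether $i\in S$. Together with $w^\emptyset=w^N=\mathbf 1$, this settles $n\le2$.

Let $n=3$, and label the states so that $\theta_1\le\theta_2\le\theta_3$ at $S=\emptyset$. Lemma 2 gives $w_i^{\{j\}}>0$ for $j\le i$. Put $a_{ij}=(B^1T^{\{j\}})_i$. Then $a_{jj}=1$, and $a_{ij}=1-w_i^{\{j\}}$ for $i\ne j$.

Let $y_j=1/w_j^{\{j\}}>0$. We have $T^N=\sum_jy_jT^{\{j\}}$, because $B^0$ maps both sides to $\mathbf 1$. Applying $B^1$ gives $\sum_ja_{ij}y_j=1$ for every $i$. Since $a_{31},a_{32}<1$, the equation for $i=3$ shows that $\sum_jy_j>1$. The equation for $i=1$ then forces $a_{1j}<1$, that is, $w_1^{\{j\}}>0$, for some $j\in\{2,3\}$.

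Let $k$ be the remaining state. The entries of $w^{\{1,j\}}$ have the signs of $w_1^{\{j\}}$, $w_j^{\{1\}}$ and $w_k^N$, all of which are positive. So $(1,j,k)$ is a PCL order.

(ii) To the states $a,b,z$ of (4.9), add a state $z'$ that moves to $b$ when active and to $a$ when passive. Make any other states absorbing. Every maximal chain has a set containing exactly one of $a$ and $b$. At that set, $w_z$ or $w_{z'}$ equals $1-\rho\le0$.

(iii) A given ordering can be checked in polynomial time. For hardness we use *Betweenness*, which is NP-complete [10]. An instance is a finite set together with triples $(u,v,x)$ of distinct elements. The question is whether some ordering puts $v$ between $u$ and $x$ for every triple.

Make each element a state that is absorbing under both actions. Its marginal workload is always $1$. Since $\rho>1$, we can fix a rational $\eta\in(0,1]$ with $1<\eta\rho<2$.

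For each triple, add two states $z,z'$. When active, $z$ moves to $v$. When passive, it moves to $u,v,x$ with probabilities $\eta/2,\,1-\eta,\,\eta/2$. State $z'$ has the same two rows with the actions exchanged. Then
$$w_z^S=1+\eta\rho\Bigl(s_v-\frac{s_u+s_x}2\Bigr),\qquad w_{z'}^S=1-\eta\rho\Bigl(s_v-\frac{s_u+s_x}2\Bigr).$$
Both are positive unless $S\cap\{u,v,x\}$ is $\{u,x\}$ or $\{v\}$, and in those cases one is negative. A maximal chain avoids both patterns exactly when $v$ is neither last nor first in its triple. Thus a PCL order exists exactly when the instance is solvable. ∎

## 5. Whittle orders for restless bandits: time-average criterion

We impose the following condition, which is implied by [7, Assumption 4].

**Assumption 2.** (*Irreducibility.*) For every $S\subseteq N$, the Markov chain of the $S$-active policy is irreducible.

Let $\nu$ be the uniform probability row vector, and redefine $B^a=I-P^a+\mathbf 1\nu$. Each $B^S$ is invertible. Equation (2.1) is now the average-reward optimality equation, with the bias $V$ normalized so that $\nu V$ is the gain. It has a unique solution [11, Chapter 8].

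The vectors $w^S$ are the time-average coefficients of [7, Section 5], and again $w^\emptyset=w^N=\mathbf 1$. Section 3 therefore applies.

**Theorem 5.** *Under the time-average criterion, Assumption 2 implies Assumption 1. The bandit is therefore indexable on a nonempty open cone of rewards, and every indexable reward is a limit of indexable rewards with distinct indices.*

*Proof.* Let $\mu^S>0$ be the stationary distribution of the $S$-active policy. Since $\mu^SB^S=\nu$, the long-run fraction of active time is $g^S=\mu^S\mathbf 1_S=\nu T^S$. Multiplying $\mathbf 1_{S'}-B^{S'}T^S$ by $\mu^{S'}$ and using (2.2) gives
$$g^{S'}-g^S=\sum_{i\in S'\setminus S}\mu_i^{S'}w_i^S-\sum_{i\in S\setminus S'}\mu_i^{S'}w_i^S .$$
This is the time-average form of the decomposition law [7, Theorem 3].

Suppose $w^S$ is positive on $C$, and choose $j\in C$ to minimize $g^{S+j}$. Applying the identity in both directions gives
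$$\mu_j^Sw_j^{S+j}=g^{S+j}-g^S=\mu_j^{S+j}w_j^S>0.$$
For every other $i\in C$,
$$0\le g^{S+i}-g^{S+j}=\mu_i^{S+i}w_i^{S+j}-\mu_j^{S+i}w_j^{S+j}.$$
Hence $w_i^{S+j}>0$. The remaining assertions follow from Theorem 1 and Corollary 1. ∎

Discounted counterexamples carry over to this criterion. Replace $P^a$ by the positive matrix $\beta P^a+(1-\beta)\mathbf 1\nu$. The substitution $V\mapsto V-\beta(\nu V)\mathbf 1$ turns the discounted equations into the time-average equations of the new bandit, leaving $\Delta$ and every $w^S$ unchanged.

## 6. Examples

### 6.1. The constant must depend on the discount factor

For every $n$, we give a bandit with at most $4^n$ Whittle orders when $\beta$ is close enough to one. It follows that Theorem 3(i) cannot hold uniformly in $\beta$, or under the time-average criterion.

When active, state $i>1$ moves to $i-1$, and state $1$ stays put. When passive, state $i<n$ moves to $i+1$ with probability $i/n$ and otherwise stays put, while state $n$ always stays put. If $l$ is passive and $l+1$ is active, they form a closed class. Its fraction of active time is $l/(l+n)$, which increases with $l$.

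Suppose that $i\notin S$ has a passive state below it and an active state above it. Starting from $i$, the $S$-active chain ends in a class with $l\ge i$, while the $(S+i)$-active chain ends in one with $l<i$. For $\beta$ close to one we therefore have $T_i^{S+i}<T_i^S$, and so $w_i^S<0$ by Lemma 2(i).

By Corollary 1, no Whittle order has a decreasing subsequence of length three. Such an ordering is determined by the positions and values of its left-to-right maxima, so there are at most $4^n$ of them.

### 6.2. A state that never has top priority

Consider the five-state bandit
$$P^1=\begin{pmatrix}0&1&0&0&0\\0&0&\frac12&0&\frac12\\0&0&0&1&0\\0&0&0&0&1\\0&0&0&0&1\end{pmatrix},\qquad
P^0=\begin{pmatrix}0&0&0&0&1\\1&0&0&0&0\\\frac1{40}&0&\frac{19}{20}&0&\frac1{40}\\\frac1{80}&0&0&\frac{79}{80}&0\\0&0&0&0&1\end{pmatrix}.$$
We claim that, for $\beta$ close enough to one, *no reward with $R_1>\max_{i\ne1}R_i$ is indexable*. By (3.3) and (3.4), no Whittle order then starts with state $1$.

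Suppose that such a reward is indexable. After a shift and a rescaling, $R_5=0$ and $R_1=1$. The all-passive policy is optimal at $\gamma=1$, so $\gamma_1=1$.

Take $\gamma=-t\le0$ and put $U=V(-t)-tH\mathbf 1$. This is the optimal value when activity earns $R$ and rest costs $t$. Since state $1$ is active,
$$U_5=0,\qquad U_1=1+\beta U_2\ge-t,\qquad U_2=\max\{R_2+\tfrac12\beta U_3,\ \beta U_1-t\},$$
$$U_3=\max\Bigl\{R_3+\beta U_4,\ \frac{\beta U_1/40-t}{1-19\beta/20}\Bigr\},\qquad U_4=\max\Bigl\{R_4,\ \frac{\beta U_1/80-t}{1-79\beta/80}\Bigr\}.$$
In each maximum, the first term attains it exactly when the active action is optimal, and the second exactly when the passive action is.

We have $U_4\le\max(1,U_1)$ and $U_3\le1+\max(1,U_1)$. If state $2$ is active, it follows that $U_1\le5$. If it is passive, then $U_1=u(t):=(1-\beta t)/(1-\beta^2)$. In both cases $U_1\ge u(t)$. The estimates below hold as $\beta\to1$, uniformly in $R$.

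At $t=2$ we have $U_1\ge-2>u(2)$, so state $2$ is active. Hence $U_1\le5$ and $U_3\ge-8/\beta^2\ge-9$. The passive terms for states $3$ and $4$ are below $-30$. Thus $R_3+\beta U_4\ge-9$ and $U_4\le1$, which gives $R_3\ge-10$.

Now define $t_1<t_2$ by $u(t_1)=160$ and $u(t_2)=80$. Both tend to one, and $U_1=u(t)$ at both.

- At $t_1$, the active term for state $3$ is at least $70-o(1)$, and the passive term is $60+o(1)$.
- At $t_2$, the active term is at most $2$, and the passive term is $20+o(1)$.

So state $3$ turns from strictly active to strictly passive as the charge falls, contradicting indexability.

### 6.3. Separation of scales can be unavoidable

The rapidly decreasing gaps of Theorem 2 reflect a real constraint. For any $k$ and $L$, there is a discounted bandit with nested state sets $N_1\subset\dots\subset N_k$, where $|N_1|=2$, with the following property: under every indexable reward, the range of the indices on $N_{r+1}$ is at least $L$ times their range on $N_r$. The number of states depends only on $k$.

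Start with any two-state bandit. Given the bandit on $N_r$, with discount factor $\beta$, choose $M\ge\max\{1,L/(\beta(1-\beta))\}$ and set
$$\tilde\beta=1-\frac{1-\beta}M,\qquad \tilde\beta\tilde P^a=\Bigl(1-\frac1M\Bigr)I+\frac\beta MP^a .$$
This divides each $B^a$ by $M$, so it multiplies $V$ by $M$ and leaves $\Delta$ unchanged. Form $N_{r+1}$ by adding, for each ordered pair $(a,b)$ of old states, a state that moves to $a$ when active and to $b$ when passive.

An indexable reward restricts to an indexable reward on $N_r$. Let $\gamma^-\le\gamma^+$ be its extreme indices there, and let $U=V(\gamma^-)\ge0$ be the value in the old bandit. A state with index $\gamma^+$ has reward $\gamma^+$, so $\max U\ge\gamma^+-\gamma^-$. A state $i$ with index $\gamma^-$ has $U_i=\beta(P^0U)_i\le\beta\max U$. Some pair therefore satisfies
$$U_b-U_a\ge(1-\beta)(\gamma^+-\gamma^-).$$

Let $z$ be the state added for this pair, and let $\gamma'\le\gamma''$ be the extreme indices on $N_{r+1}$. All old states are passive at $\gamma''$ and active at $\gamma'$. Hence
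$$0\ge\Delta_z(\gamma'')=R_z-\gamma'',\qquad 0\le\Delta_z(\gamma')=R_z-\gamma'-\tilde\beta M(U_b-U_a).$$
Subtracting, and using $\tilde\beta\ge\beta$, gives $\gamma''-\gamma'\ge L(\gamma^+-\gamma^-)$.

## 7. Concluding remarks

For finite discounted bandits, partial indexability needs no condition on the transition matrices. At a fixed discount factor, at least a fraction $c^n$ of all priority orders are Whittle orders. What PCL add is the freedom to space the indices arbitrarily, and for $\beta>1/2$ it is NP-complete to decide whether they hold for some ordering.

Three quantitative questions remain open. We have not tried to optimize $c(\beta)$. We do not know the least number of Whittle orders when $\beta$ may depend on $n$. Finally, Theorem 3 counts cones without bounding their volume, and Section 6.3 shows that all of them can be thin when $\beta$ is close to one. It would be interesting to know whether, at fixed $\beta$, a standard Gaussian reward is always indexable with probability at least $e^{-O(n)}$.

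## Appendix. The greedy algorithm

**Input:** $P^0,P^1,\beta$. **Output:** a one-sided order $\pi$.

**Initialization:** let $S:=\emptyset$ and $G:=(B^0)^{-1}$.

**Loop:** for $k=1,\dots,n$:

1. let $w:=\mathbf 1+(B^0-B^1)(G\mathbf 1_S)$;
2. for each $j\notin S$, let $\theta_j:=w_jG_{jj}/(B^1G)_{jj}$;
3. choose $\pi_k\notin S$ with the smallest $\theta_j$;
4. let $S:=S+\pi_k$, and update $G$ to $(B^S)^{-1}$.

Step 2 uses $h_{ij}=G_{ij}/G_{jj}$, and needs only the diagonal of $B^1G$. Step 4 is a rank-one update. Each pass therefore takes $O(n^2)$ operations.
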